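# A Short Proof of the Convergence Rate for the Deep Partial Linear Cox Model with Interval-Censored Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhou, Zhang and Yu (2023) state the convergence rate $\delta_n\log^2n$ for a sieve estimator that combines monotone splines with a deep ReLU network. We give an elementary proof of the rate $\delta_n\log^{3/2}n$, with no preliminary consistency argument, chaining or peeling. The printed hypotheses need correction: we assume an identifiable design, a positive baseline hazard and a sieve of the usual size. The rate holds in $L_2$ when the network output is bounded. For unbounded networks it holds for the regression coefficients and, in a truncated $L_2$ distance, for the two functions, while $L_2$ consistency can fail. The efficiency theorem of that paper is false even after these corrections. We prove a version that assumes separated examination times, a bounded least favourable direction and an efficient score equation.

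*Keywords:* interval-censoring; partial linear Cox model; deep neural network; Hellinger affinity

## 1 Introduction

When subjects are examined only at occasional visits, a failure time is known only to fall before, between or after them. The Cox model for such interval-censored data is classically fitted by maximizing the full likelihood (Huang, 1996; Zhang et al., 2010).

Neural networks allow some covariates to act nonlinearly without an additivity assumption. Zhong et al. (2022) studied the resulting partial linear model under right-censoring. Zhou et al. (2023), referred to below as ZZY, treated interval-censoring. Their main theorem is a convergence rate, from which they derive an efficiency theorem. The closest later works are Du et al. (2024), on the same model, and Wu et al. (2024), on current status data.

The standard route to such rates proves consistency, bounds the curvature of the expected log likelihood, controls a local empirical process by an entropy integral, and finishes by peeling (van der Vaart and Wellner, 1996, Section 3.4). Wu and Zhou (2026) give a compact version for a nonparametric current status model. It retains the last three steps and keeps all probabilities away from zero. In the setting of ZZY, two of the three outcome probabilities can approach zero and the sieve is unbounded. We compare our proof with this standard route, as we have not seen the supplement of ZZY or the proofs of Du et al. and Wu et al. (2024).

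In this paper, we replace those steps by two short arguments. First, Markov's inequality, applied to square roots of likelihood ratios on one finite grid, gives the rate for the fitted probabilities. Second, reading the fitted survival function at a single time point separates the three parameters. Both arguments are global, and small probabilities do not affect them. Apart from textbook inequalities, we import only deterministic facts about splines and networks.

The first device is classical; see Barron and Cover (1991) and Wong and Shen (1995). Yara and Terada (2024) also use the Hellinger distance to handle small probabilities in network likelihoods. Our grid of network weights follows Schmidt-Hieber (2020, Lemma 5). Removing a nonparametric term by differencing is familiar from partial linear regression (Yatchew, 1997).

Section 2 fixes notation. Section 3 states the results and lists our corrections to the hypotheses of ZZY. Section 4 gives counterexamples to their printed statements, and Section 5 concludes. The remaining proofs are in the Supplementary Material that follows.

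## 2 Model and Likelihood

Given covariates $X\in\mathbb R^d$ and $Z\in\mathbb R^r$, the parameter $\theta=(\beta,\Lambda,g)$ assigns to the failure time $T$ the cumulative hazard and survival function
$$H_\theta(t)=\Lambda(t)e^{\eta_\theta},\qquad S_\theta(t)=e^{-H_\theta(t)},\qquad\text{where }\eta_\theta=X^T\beta+g(Z).$$
A subscript $0$ denotes the true value. The examination times $U<V$ are independent of $T$ given $(X,Z)$. We observe $n$ independent copies of $O=(W,\Delta_1,\Delta_2,\Delta_3)$, where $W=(X,Z,U,V)$ and the $\Delta_j$ indicate $T\le U$, $U<T\le V$ and $T>V$. Given $W$, these outcomes have probabilities
$$\pi_\theta=\big(1-S_\theta(U),\ S_\theta(U)-S_\theta(V),\ S_\theta(V)\big).$$
The log likelihood and the squared Hellinger distance from the truth are
$$l_n(\theta)=\sum_{i=1}^n\sum_{j=1}^3\Delta_{ji}\log\pi_{\theta j}(W_i),\qquad h^2(\theta)=\mathbb E\sum_{j=1}^3\big(\sqrt{\pi_{\theta j}}-\sqrt{\pi_{0j}}\big)^2.$$

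We write $\mathbb P_n$ for the sample mean, $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the $L_2$ norm under the true law. For a function of time, $\|f\|^2=\mathbb Ef(U)^2+\mathbb Ef(V)^2$. In these norms and expectations, estimators are held fixed. Constants do not depend on $n$, which is taken large. "W.h.p." means with probability tending to one.

## 3 Estimation and asymptotic properties

The sieves are those of ZZY. Let $M_1,\dots,M_{q_n}$ be the integrated splines of fixed degree $\nu$ with $p_n$ interior knots, so that $q_n=p_n+\nu$. Put $\mathcal M=\{\sum_k\gamma_kM_k:\gamma_k\ge0\}$. Let $\mathcal G$ consist of the ReLU networks with depth $K$, prescribed widths, at most $s$ nonzero parameters, all parameters in $[-1,1]$, and $\|g\|_\infty\le D$.

The estimator $\hat\theta=(\hat\beta,\hat\Lambda,\hat g)$ maximizes $l_n$ over $\mathbb R^d\times\mathcal M\times\mathcal G$. Replacing $(\Lambda,g)$ by $(e^{-c}\Lambda,g+c)$ leaves $H_\theta$ unchanged. Empirical centring is the choice $c=-\mathbb P_n\hat g$.

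**Condition (A1).** $X$ and $Z$ are bounded, and $\mathbb E\operatorname{Var}(X\mid Z)$ is positive definite.

**Condition (A2).** For some $0<\tau<R$, the times $U\in[0,\tau]$ and $V\in[\tau,R]$ have bounded densities. Their conditional densities given $(X,Z)$ are bounded below on these intervals by a positive constant.

**Condition (A3).** On $[0,R]$, $\Lambda_0$ is Hölder of order $\alpha_\Lambda\ge2$ and $\Lambda_0'>0$. Also $\Lambda_0(0)=0$.

**Condition (A4).** $\mathbb Eg_0(Z)=0$, and $g_0=G_q\circ\dots\circ G_0$ is a composition of maps between bounded cubes. Each coordinate of $G_i$ depends on at most $\tilde d_i$ variables and is Hölder of order $\alpha_i$.

With $\alpha_i^*=\alpha_i\prod_{j>i}(\alpha_j\wedge1)$, put
$$\delta_n=\max_{0\le i\le q}n^{-\alpha_i^*/(2\alpha_i^*+\tilde d_i)}\vee n^{-\alpha_\Lambda/(2\alpha_\Lambda+1)},\qquad\varepsilon_n=\delta_n\log^{3/2}n.$$

**Condition (A5).** $C_0\log n\le K\lesssim\log n$, for a constant $C_0$ determined by the class in (A4). The hidden widths are $\gtrsim n\delta_n^2$ and $\lesssim n$, and $s\asymp n\delta_n^2\log n$. The bound $D$ is fixed, with $\|g_0\|_\infty<D\le\infty$. The splines have degree $\nu\ge\alpha_\Lambda-1$ and knot spacings of order $1/p_n$, where $p_n\asymp n^{1/(2\alpha_\Lambda+1)}$.

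These differ from Conditions (C1)–(C7) of ZZY in three respects.

1. Their moment conditions (C2)(1) and (C4) are replaced by the variance condition in (A1), and their density lower bound is read conditionally on the covariates. Otherwise $\theta_0$ need not be identifiable (Example 1).
2. Their requirement that $\Lambda_0$ be increasing is read as $\Lambda_0'>0$. Otherwise the rate can fail (Example 2).
3. They print only upper bounds on $K$, $s$ and $p_n$, which would allow $s=0$, and leave the degree and knots unspecified. We use the customary sizes. We also use the effective smoothness $\alpha_i^*$ of Schmidt-Hieber (2020), from whom they take the class in (A4). It equals their $\alpha_i$ when $\alpha_1,\dots,\alpha_q\ge1$.

**Theorem 1 (Convergence rate).** *Under (A1)–(A5) there is a constant $C$ such that, w.h.p., a maximizer $\hat\theta$ exists and every maximizer satisfies the following.*

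*(a) For any $D\le\infty$, there is a number $c$ for which*
$$|\hat\beta-\beta_0|+\big\||e^{-c}\hat\Lambda-\Lambda_0|\wedge1\big\|+\big\||\hat g+c-g_0|\wedge1\big\|\le C\delta_n\log^{3/2}n.$$

*(b) If $D<\infty$, then after empirical centring*
$$|\hat\beta-\beta_0|+\|\hat\Lambda-\Lambda_0\|+\|\hat g-g_0\|\le C\delta_n\log^{3/2}n.$$

Part (b) is the conclusion of Theorem 1 of ZZY, with a smaller power of the logarithm. Neither $\beta$ nor the spline coefficients are restricted to a bounded set. ZZY take $D=\infty$, and Example 3 shows that the truncation in (a) cannot then be removed.

Theorem 2 of ZZY asserts that $\sqrt n(\hat\beta-\beta_0)\rightsquigarrow N(0,I_\beta^{-1})$ whenever the efficient information $I_\beta$ is nonsingular and $n\delta_n^4\to0$. Proposition 3 below refutes this, so we prove a weaker statement. Write the least favourable direction for $(\Lambda,g)$ as $(\Lambda_0a,f)$. Let $\ell^*_\theta$ be the score at $b=0$ of the path
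$$b\mapsto\big(\beta+b,\ \Lambda e^{-b^Ta},\ g-b^Tf\big).$$
Thus $\ell_0^*$ is the efficient score and $I_\beta=\mathbb E\,\ell_0^*\ell_0^{*T}$.

**Theorem 2 (Criterion for efficiency).** *Assume (A1)–(A5), $D<\infty$, $n\delta_n^4\to0$ and that $I_\beta$ is nonsingular. Assume also that $V-U$ is bounded away from zero and that $a$ and $f$ exist and are bounded. Then*
$$\sqrt n(\hat\beta-\beta_0)=I_\beta^{-1}\sqrt n\,\mathbb P_n\big(\ell_0^*-\ell^*_{\hat\theta}\big)+o_P(1).$$
*Hence $\hat\beta$ is asymptotically linear with the efficient influence function if and only if $\mathbb P_n\ell^*_{\hat\theta}=o_P(n^{-1/2})$. In that case $\sqrt n(\hat\beta-\beta_0)\rightsquigarrow N(0,I_\beta^{-1})$.*

Maximization does not give this score equation, because the path may leave the sieve. Yan et al. (2025) discuss this obstacle for networks.

## 4 Counterexamples

Unless stated otherwise, $X$ is a fair random sign, $Z$ and $U$ are uniform on $[0,1]$, $V$ is uniform on $[1,2]$, and all four are independent. The default parameters are $\beta_0=0$, $g_0=0$ and $\Lambda_0(t)=t$. Every example satisfies the printed conditions of ZZY.

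**Example 1 (Identifiability).** If $X=Z^2$, then $(\beta_0+1,\,e^{-1/3}\Lambda_0,\,g_0-z^2+1/3)$ gives the same law as $\theta_0$. If instead $U=Z$ and $V=Z+1$, so does $(0,\,te^{b\sin2\pi t},\,-b\sin2\pi z)$ for small $b$. No estimator is consistent at both parameter values.

**Example 2 (Vanishing hazard).** Take $\Lambda_0(t)=1+(t-1)^3$, $\alpha_\Lambda=5$ and $\delta_n=n^{-5/11}$. Use degree $\nu\ge4$ and knots at the multiples of $1/N$, with integer $N\asymp n^{1/11}$. In the expansion of $\Lambda_0'$, the interior B-spline centred at $t_k$ has coefficient $3\{(t_k-1)^2-\nu/(12N^2)\}$. This is negative for the $t_k$ nearest to $1$.

Substitute $t=1+x/N$ with $|x|\le\nu$. Then $x^3$ lies outside the fixed closed cone of constants plus nonnegative combinations of integrated splines. Scaling back, every $\Lambda\in\mathcal M$ satisfies $\|\Lambda-\Lambda_0\|\gtrsim N^{-7/2}\asymp n^{-7/22}$, which is of larger order than $\delta_n\log^2n$.

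**Example 3 (Unbounded networks).** Let $D=\infty$, $K\ge3\log_2n$, $n=2^m$, and $P(Z=2^{-j})=2^{-j}$ for $j\ge1$. With probability bounded away from zero, exactly one subject has $Z\le1/n$, this subject has $Z=1/n$ and $\Delta_3=1$, and another subject has $\Delta_1=1$. The last fact forces $\hat\Lambda(1)>0$.

Suppose that on this event $\|\hat g+c\|\le1$ for some $c$. Then $|\hat g+c|\le\sqrt n$ at $2^{-1},\dots,2^{-m}$. Lower the value at $1/n$ by one, and let $\tilde g$ interpolate the $m$ values linearly. Its slopes are $O(n^{3/2})$, so $n^{-2}\tilde g$ is a network with one hidden layer and $O(m)$ parameters in $[-1,1]$. A layer of width four can double a signal, by carrying two copies each of its positive and negative parts. Hence $\tilde g\in\mathcal G$.

But $(\hat\beta,e^{-c}\hat\Lambda,\tilde g)$ has larger likelihood than $\hat\theta$, a contradiction. Thus no centring makes $\hat g$ consistent in $L_2$.

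**Proposition 3 (Failure of root-$n$ consistency).** *For each $D\in(0,\infty]$ there is a model satisfying both the printed conditions of ZZY and (A1)–(A5), with $I_\beta>0$ and $\delta_n=n^{-2/5}$, in which $\hat\beta-\beta_0$ is not $O_P(n^{-b})$ for any $b>2/5$.*

The cause is a smoothing bias of the kind found by Rice (1986).

## 5 Conclusion

Under (A1)–(A5), the rate follows from one likelihood inequality and one deterministic inversion. The same argument covers unbounded networks in a truncated distance. Efficiency requires further hypotheses. We have not determined whether smoothness of the least favourable direction suffices for the exact maximizer over sparse networks.

## Supplementary Material

### A Proof of Theorem 1

We use three standard facts, valid under (A3)–(A5).

* **(F1)** Some $g_n\in\mathcal G$ satisfies $\|g_n-g_0\|_\infty\lesssim\delta_n$. This is the approximation bound in the proof of Theorem 1 of Schmidt-Hieber (2020). Mapping the input to the unit cube costs $O(1)$ layers and parameters.
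* **(F2)** Some spline $\tilde\Lambda$ of degree $\nu$ on the given knots satisfies $\|(\tilde\Lambda-\Lambda_0)^{(j)}\|_\infty\lesssim p_n^{j-\alpha_\Lambda}$ for $j=0,1$ (Schumaker, 2007, Chapter 6). Each B-spline coefficient of a spline is at most a constant times its supremum norm on the support of that B-spline, in absolute value (de Boor, 2001, Chapter XI).
* **(F3)** Each $M_k$ is $O(p_n)$-Lipschitz and rises from $0$ to $1$ on an interval of length $O(1/p_n)$. Also $M_1\ge M_2\ge\cdots$, since the $M_k$ are tail sums of B-splines.

**Lemma 1 (A comparison point).** *There is a deterministic $\theta_n$ in the sieve such that, w.h.p., $l_n(\theta_n)\ge l_n(\theta_0)-n\varepsilon_n^2\ge-n^2$.*

*Proof.* Apply the coefficient bound in (F2) to $\tilde\Lambda'-\Lambda_0'(t)$, with $t$ in the support of a given B-spline. The corresponding coefficient of $\tilde\Lambda'$ is $\Lambda_0'(t)+o(1)>0$, uniformly. Hence $\Lambda_n=\tilde\Lambda-\tilde\Lambda(0)$ lies in $\mathcal M$, and $\Lambda_n'\asymp1$. Put $\theta_n=(\beta_0,\Lambda_n,g_n)$.

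The vectors $\pi_0$ and $\pi_{\theta_n}$ differ by $O(\delta_n)$. The entries of both are of order $(w_1,w_2,w_3)=(U,V-U,1)$. Since $V-U\ge V-\tau$ and the densities are bounded,
$$\chi^2:=\mathbb E\sum_j\frac{(\pi_{0j}-\pi_{\theta_nj})^2}{\pi_{\theta_nj}}\lesssim\mathbb E\sum_j\frac{(\delta_n\wedge w_j)^2}{w_j}\lesssim\mathbb E\sum_j\frac{\delta_n^2}{\delta_n+w_j}\lesssim\delta_n^2\log n.$$
As $\mathbb Ee^{l_n(\theta_0)-l_n(\theta_n)}=(1+\chi^2)^n$, Markov's inequality gives the first claim. The second follows from $\mathbb E|l_n(\theta_0)|\le n\log3$. ∎

**Lemma 2 (A grid).** *There are a deterministic subset $\Theta_n$ of the sieve, compact in its parameters, and a finite set $\mathcal N_n$ with $\log|\mathcal N_n|\lesssim n\varepsilon_n^2$, with the following properties.*

*(i) W.h.p., $\Theta_n$ contains every $\theta$ in the sieve with $l_n(\theta)\ge-n^2$.*

*(ii) Each $\theta\in\Theta_n$ has a neighbour $\theta'\in\mathcal N_n$ with $\|g-g'\|_\infty\le n^{-2}$, $|H_\theta-H_{\theta'}|\lesssim n^{-2}(1+H_\theta)$ and $|\pi_\theta-\pi_{\theta'}|\lesssim n^{-2}$.*

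*Proof.* A network with parameters in $[-1,1]$ is bounded by some $A_n=e^{O(\log^2n)}\ge1$, and is $A_n$-Lipschitz in its parameters for the maximum norm. Indeed, each layer multiplies these bounds by $O(n)$. Put $B_n=n^3A_n$, and define $\Theta_n$ by $|\beta|\le B_n$ and $\max_k\gamma_k\le e^{B_n}$.

(i) If $l_n(\theta)\ge-n^2$, every observed outcome has probability at least $e^{-n^2}$. Whenever $\Delta_{1i}=\Delta_{3j}=1$, we therefore have
$$\Lambda(\tau)e^{\eta_i}\ge e^{-n^2},\qquad\Lambda(\tau)e^{\eta_j}\le\Lambda(V_j)e^{\eta_j}\le n^2.\tag{1}$$
It follows that $(X_j-X_i)^T\beta\le2n^2+2A_n$.

By (A1), the support of $X$ contains $d+1$ affinely independent points. W.h.p., a small fixed ball around each contains subjects of both kinds. Then $\max_{i,j}(X_j-X_i)^T\beta\gtrsim|\beta|$ for all $\beta$, so $|\beta|\lesssim n^2+A_n$.

W.h.p., some subject with $\Delta_{3j}=1$ also has $V_j\ge R-n^{-1/2}$, and hence $M_k(V_j)\ge1/2$ for all $k$. Now (1) gives $\gamma_k\le2n^2e^{-\eta_j}\le e^{B_n}$.

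(ii) Round the network parameters towards zero to multiples of $n^{-2}/A_n$. Set each $\gamma_k<e^{-B_n^2}$ to zero. Round $\beta$ and the remaining $\log\gamma_k$ to multiples of $n^{-2}$. The deletion changes $H_\theta$ by at most $q_ne^{O(B_n)-B_n^2}\le n^{-2}$, and the rounding multiplies it by $e^{O(n^{-2})}$. This gives the bound on $H$. The bound on $\pi$ follows because $(1+x)e^{-x/2}$ is bounded for $x\ge0$.

A rounded parameter is described by $s+d+q_n\lesssim n\delta_n^2\log n$ pairs of a position and a value. Each pair has $e^{O(\log^2n)}$ possibilities. ∎

**Lemma 3 (Separating the parameters).** *Write $\|f\|_*=\||f|\wedge1\|$. For every $\theta$ with $h=h(\theta)$ below a fixed constant, there is a number $c$ such that*
$$|\beta-\beta_0|+\|e^{-c}\Lambda-\Lambda_0\|_*+\|g+c-g_0\|_*\lesssim h.$$

*Proof.* The functional $\|\cdot\|_*$ satisfies the triangle inequality. If $F$ has a continuous nonvanishing derivative on $\mathbb R$, then by monotonicity
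$$|F(x)-F(y)|\gtrsim|x-y|\wedge1\quad\text{for all $x$, and all $y$ in a fixed bounded set.}\tag{2}$$

The first and third entries of $\pi_\theta$, together with (A2), give
$$\int_0^R\mathbb E\{S_\theta(t)-S_0(t)\}^2\,dt\lesssim h^2.\tag{3}$$
Choose $t_*\in[\tau,R]$ at which the integrand is $O(h^2)$. For small $h$ this forces $\Lambda(t_*)>0$. Replace $(\Lambda,g)$ by $(e^{-c}\Lambda,g+c)$ so that $\Lambda(t_*)=\Lambda_0(t_*)$. Then (2), with $F(x)=\exp(-e^x)$, gives
$$\|\eta_\theta-\eta_0\|_*\lesssim h.\tag{4}$$

Let $X'$ be a conditionally independent copy of $X$ given $Z$, and put $b=\beta-\beta_0$. Taking the difference at $(X,Z)$ and $(X',Z)$ in (4) removes $g$. By (A1),
$$h\gtrsim\|b^T(X-X')\|_*\gtrsim(|b|\wedge1)\min_{|u|=1}\|u^T(X-X')\|\gtrsim|b|\wedge1.$$
Thus $|b|\lesssim h$, and (4) gives $\|g-g_0\|_*\lesssim h$.

Finally, replacing $\eta_\theta$ by $\eta_0$ changes $S_\theta(t)$ by at most $|\eta_\theta-\eta_0|\wedge1$. So (3) still holds after this replacement. Now (2), with $F(x)=e^{-x}$, gives $\|\Lambda-\Lambda_0\|_*\lesssim h$. ∎

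**Proof of Theorem 1(a).** The likelihood $e^{l_n}$ is continuous in the parameters. By Lemmas 1 and 2, w.h.p. a maximizer exists, and every maximizer lies in $\Theta_n$ and satisfies $l_n(\hat\theta)\ge l_n(\theta_0)-n\varepsilon_n^2$.

Choose $C$ so that neighbours satisfy $|\sqrt{\pi_{\theta j}}-\sqrt{\pi_{\theta'j}}|\le C/n$. For $\theta'\in\mathcal N_n$ put
$$Y(\theta')=\prod_{i=1}^n\sum_{j=1}^3\Delta_{ji}\frac{\sqrt{\pi_{\theta'j}(W_i)}+C/n}{\sqrt{\pi_{0j}(W_i)}}.$$
Each factor has mean at most $1-h^2(\theta')/2+2C/n$. Therefore
$$\mathbb E\sum_{\theta'\in\mathcal N_n}Y(\theta')e^{nh^2(\theta')/2}\le e^{2C}|\mathcal N_n|.$$
By Markov's inequality, the sum is w.h.p. at most $n|\mathcal N_n|$. The neighbour $\theta'$ of $\hat\theta$ satisfies
$$Y(\theta')\ge e^{\{l_n(\hat\theta)-l_n(\theta_0)\}/2}\ge e^{-n\varepsilon_n^2/2}.$$
Hence $nh^2(\theta')\le n\varepsilon_n^2+2\log(n|\mathcal N_n|)\lesssim n\varepsilon_n^2$. Thus $h(\hat\theta)\lesssim\varepsilon_n$, and Lemma 3 finishes the proof. ∎

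**Proof of Theorem 1(b).** We need only remove the truncation and identify $c$. Part (a) forces $|c|\le2D+1$, so $\hat g+c$ and $\hat\eta=\eta_{\hat\theta}$ are bounded. By monotonicity, it also bounds $\hat\Lambda(\tau')$, where $\tau'=(\tau+R)/2$.

To bound $\hat\Lambda(R)$, let $J=\{k:M_k(\tau)=0\}$ and $\Gamma=\sum_{k\in J}\hat\gamma_k$. By (F3), $\hat\Lambda(R)\le\hat\Lambda(\tau')+\Gamma$. If $\Gamma>0$, take the largest $m\in J$ with $\hat\gamma_m>0$. Then $\hat\Lambda(V)-\hat\Lambda(U)\ge\Gamma M_m(V)$. The equation $\partial l_n/\partial\gamma_m=0$ and the inequality $e^x-1\ge x$ give
$$\mathbb P_n\Delta_3e^{\hat\eta}M_m(V)=\mathbb P_n\frac{\Delta_2e^{\hat\eta}M_m(V)}{e^{H_{\hat\theta}(V)-H_{\hat\theta}(U)}-1}\le\frac1\Gamma\,\mathbb P_n1\{M_m(V)>0\}.\tag{5}$$

By (A2) and (F3), the means of $\Delta_3M_k(V)$ and $1\{M_k(V)>0\}$ are comparable and are $\gtrsim1/p_n$, uniformly in $k\in J$. By Chebyshev's inequality, all the corresponding sample means are within a factor two of these means, except with probability $O(p_n^2/n)=o(1)$. So (5) gives $\Gamma\lesssim1$. Both functions in (a) are now bounded, and the truncation can be dropped.

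Since $\mathbb Eg_0=0$, it follows that $|\mathbb E\hat g+c|\lesssim\varepsilon_n$. Hoeffding's inequality and a union bound over $\mathcal N_n$ give $|\mathbb P_n\hat g-\mathbb E\hat g|\lesssim\varepsilon_n$ w.h.p. We may therefore replace $c$ by $-\mathbb P_n\hat g$. ∎

### B Proofs of Theorem 2 and Proposition 3

Put $\mathbf H_\theta=(H_\theta(U),H_\theta(V))$. Let $\psi(x)=x/(e^x-1)$, which is smooth and decreasing on $\mathbb R$. At $\mathbf H_\theta=(x,y)$, the derivatives of the log likelihood $l$ of one subject with respect to $\log x$ and $\log y$ are
$$\ell_U=\Delta_1\psi(x)-\frac{\Delta_2\,x}{1-e^{x-y}},\qquad\ell_V=\frac{\Delta_2\,y}{e^{y-x}-1}-\Delta_3y.$$

**Lemma 4 (Linearization).** *Let $\Psi(\mathbf H)$ be a function of $\mathbf H\in\mathbb R^2$ and of one subject's data. Suppose its first and second derivatives in $\mathbf H$ are bounded on bounded sets, uniformly in the data and in $n$. Fix $C$. W.h.p., all $\theta\in\Theta_n$ with $|\mathbf H_\theta|\le C$ and $\|\mathbf H_\theta-\mathbf H_0\|\le C\varepsilon_n$ satisfy*
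$$\mathbb P_n\{\Psi(\mathbf H_\theta)-\Psi(\mathbf H_0)\}=\mathbb E\{\nabla\Psi(\mathbf H_0)\cdot(\mathbf H_\theta-\mathbf H_0)\}+O(\varepsilon_n^2).$$

*Proof.* Passing to the neighbour $\theta'$ costs $O(n^{-2})$. The variable $\Psi(\mathbf H_{\theta'})-\Psi(\mathbf H_0)$ is bounded and has variance $O(\varepsilon_n^2)$. By Bernstein's inequality, there is $c_1>0$ such that, for $t\ge1$, its sample mean deviates from its mean by more than $t\varepsilon_n^2$ with probability at most $2e^{-c_1tn\varepsilon_n^2}$. Take $t$ to be a large constant and sum over the neighbours. Taylor's formula for the mean finishes the proof. ∎

**Proof of Theorem 2.** Let $V-U\ge3\rho>0$. By monotonicity, $\hat\Lambda(V)-\hat\Lambda(U)$ is at least the difference between the averages of $\hat\Lambda$ over $[V-\rho,V]$ and $[U,U+\rho]$. By Theorem 1(b) and (A3), this is w.h.p. bounded away from zero.

We have $\ell_\theta^*=\Psi(\mathbf H_\theta)$, where
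$$\Psi=\{X-a(U)-f(Z)\}\ell_U+\{X-a(V)-f(Z)\}\ell_V.$$
After a smooth cutoff near $x=y$, which affects neither $\hat\theta$ nor $\theta_0$, Lemma 4 applies to each coordinate of $\Psi$ at $\hat\theta$.

A score has conditional mean zero at its own parameter. Differentiating this identity in $\mathbf H$ gives $\mathbb E(\nabla\Psi\mid W)=-\mathbb E(\Psi\,\nabla l^T\mid W)$ at $\mathbf H_0$. Since the centred estimators are bounded,
$$H_{\hat\theta}-H_0=e^{\eta_0}(\hat\Lambda-\Lambda_0)+H_0(\hat\eta-\eta_0)+O\{(\hat\Lambda-\Lambda_0)^2+(\hat\eta-\eta_0)^2\}.$$
Insert this into Lemma 4. The remainder contributes $O(\varepsilon_n^2)$. The linear part contributes minus the covariance of $\ell_0^*$ with the score in the direction $\hat\theta-\theta_0$. As $\ell_0^*$ is orthogonal to the nuisance scores,
$$\mathbb P_n(\ell^*_{\hat\theta}-\ell_0^*)=-I_\beta(\hat\beta-\beta_0)+O_P(\varepsilon_n^2).$$
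Because $\delta_n$ is a power of $n$, the condition $n\delta_n^4\to0$ implies $\sqrt n\,\varepsilon_n^2\to0$. The central limit theorem gives the last claim. ∎

**Proof of Proposition 3.** Take $Z\equiv1$. The network is then a constant that can be absorbed into $\Lambda$, so $\hat\beta$ does not depend on $D$ and we may assume $D<\infty$. (For finite $D$, the argument also works with an independent uniform $Z$.)

*Construction.* Let $U$ be uniform on $[0,1]$ and $V=U+1$. Let $\beta_0=0$, $g_0=0$, $\alpha_\Lambda=2$ and $\delta_n=n^{-2/5}$. Place the knots at the multiples of $1/\lceil n^{1/5}\rceil$.

Fix a smooth nonzero function $\phi$ of period one that vanishes near the integers. Require that $|\phi|,|\phi'|\le1/2$ and that $\phi$ be orthogonal on $[0,1]$ to all polynomials of degree at most $\nu$. For $k\ge1$ put
$$N_k=2^{k^2},\qquad\phi_k(u)=\phi(N_ku)\,1\{2^{-k}<u\le2^{1-k}\},\qquad\Lambda_0(t)=t+\sum_kN_k^{-2}\phi_k(t-1).$$
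Then $\Lambda_0'\ge1/2$ and $\Lambda_0''$ is bounded. For a sequence of signs $\sigma$, let $m_\sigma=\sum_k\sigma_k\phi_k$ and $X=\operatorname{sign}\{m_\sigma(U)-\xi\}$, with $\xi$ independent and uniform on $[-1,1]$.

The conditional density of $U$ is $1+Xm_\sigma(u)\in[1/2,3/2]$, and $\operatorname{Var}(X\mid U)\ge3/4$. So both sets of conditions hold. Put
$$\Psi=\ell_U+\ell_V=\Delta_1\psi(x)+\Delta_2\{\psi(y-x)-x\}-\Delta_3y.$$
The variable $m_\sigma(U)\Psi(\mathbf H_0)$ is the nuisance score with $a(t)=m_\sigma(t\bmod1)$. The residual $\{X-m_\sigma(U)\}\Psi(\mathbf H_0)$ is orthogonal to all nuisance scores, since these do not involve $X$. It is therefore the efficient score, and $I_\beta>0$.

*Coupling.* Let $n=N_k^5$ and $\kappa=2^{-k}N_k^{-2}=n^{-2/5-o(1)}$. Suppose that $\hat\beta=o_P(\kappa)$ as $k\to\infty$, for every $\sigma$. It suffices to derive a contradiction.

Draw the signs independently and uniformly, and obtain $\sigma'$ by reversing $\sigma_k$. Build two samples, with covariates $X_i$ and $X_i'$, from the same $(U_i,Z_i,T_i,\xi_i)$. The samples are exchangeable. By dominated convergence, both estimates of $\beta$ are $o_P(\kappa)$. The constants in Theorem 1 and Lemma 4 are uniform in $\sigma$.

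For bounded $\zeta=(\Lambda,g)$ and $|\beta|\le1$,
$$n^{-1}l_n(\beta,\zeta)=L(\zeta)+\beta Q(\zeta)+O(\beta^2),\qquad Q(\zeta)=\mathbb P_nX\Psi(\mathbf H_{(0,\zeta)}),\tag{6}$$
and the derivative in $\beta$ is $Q(\zeta)+O(|\beta|)$. The second sample has the same $L$, with $Q'$ defined from $X'$. Let $\hat L$ and $\hat L'$ be the two maxima of $n^{-1}l_n$. The score equation for $\beta$ in the first sample gives
$$Q(\hat\zeta)=o_P(\kappa),\qquad\hat L=L(\hat\zeta)+o_P(\kappa^2).\tag{7}$$

Apply Lemma 4 to $(X-X')\Psi$, whose mean at $\mathbf H_0$ is zero. This gives
$$Q(\hat\zeta)-Q'(\hat\zeta)=2\sigma_k\,\mathbb E\big\{\phi_k(U)\,w(U)\cdot(\mathbf H_{(0,\hat\zeta)}-\mathbf H_0)\big\}+O_P(n^{-1/2}).$$
Here $w(U)=\mathbb E\{\nabla\Psi(\mathbf H_0)\mid U\}$ is Lipschitz. Its second coordinate is at most $-\pi_{03}$, and $\pi_{03}\gtrsim1$.

Replace $w$ by its value $\bar w$ at the left end of each knot interval, at a cost of $O_P(\varepsilon_n/N_k)=o_P(\kappa)$. On each knot interval in $(2^{-k},2^{1-k}]$, the vector $\mathbf H_{(0,\hat\zeta)}-\mathbf H_0$ equals a polynomial in $U$ of degree at most $\nu$, minus $(0,N_k^{-2}\phi_k(U))$. The polynomial is orthogonal to $\phi_k$. The expectation thus becomes $-N_k^{-2}\int\phi_k^2\bar w_2\gtrsim\kappa$.

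By (7), $|Q'(\hat\zeta)|\gtrsim\kappa$ w.h.p. In (6) for the second sample, take $\zeta=\hat\zeta$, and let $\beta$ be a small multiple of $\kappa$ with the sign of $Q'(\hat\zeta)$. For some $c_2>0$, we obtain w.h.p.
$$\hat L'\ge L(\hat\zeta)+c_2\kappa^2>\hat L.$$
By exchangeability, $\hat L>\hat L'$ w.h.p. as well, a contradiction. ∎
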